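# Private and Communication-Efficient Learning on Vertically Partitioned Data Requires Public-Key Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning lets organizations that hold different features of the same individuals train a joint model. Its users want the accuracy of pooled data, communication far below the size of the data, and privacy without expensive encryption. However, existing attacks are tied to particular protocols and leave open whether some protocol can deliver all three. In this paper, we prove that none can. We allow arbitrary synchronous or asynchronous protocols with any number of trusted helpers, for linear, logistic and more general split models.

Suppose that a worker uploads too little to describe its features, which means $o(nd)$ bits for $n$ samples with $d$ sub-Gaussian features, and that its model has statistical efficiency $\eta$. Given the population parameters and a vanishing fraction of the records, the worker can then explain a fraction $\eta-o(1)$ of the variance of the per-sample gradients. This constant is optimal, and for lossless logistic regression the attack reveals almost every label. Moreover, with any constant fraction of the records, the attack can be carried out in polynomial time for infinitely many sizes, unless infinitely-often key agreement exists. We also find the exact trade-off for Gaussian least squares: with $\lambda$ leaked bits per label and $c$ uploaded bits per feature value, the optimal efficiency is $1-2^{-2(\lambda+c)}$.

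## 1. Introduction

Data about one population is often divided among organizations by feature. A hospital may know which patients developed a disease, while a laboratory holds their test results and an insurer holds their claims. Such data are called vertically partitioned. A joint model would be more accurate than any that one organization could fit, but law and commercial interest keep the records apart.

Three families of methods address this problem. Methods based on secret sharing (Mohassel and Zhang, 2017) have strong guarantees, but each worker uploads a masked copy of its whole feature matrix. Methods based on homomorphic encryption (Hardy et al., 2017) avoid this upload at the price of public-key operations. Lightweight methods exchange only a few masked numbers per iteration. The asynchronous SGD, SVRG and SAGA algorithms of Gu et al. (2020), extended by Zhang et al. (2021) to train workers without labels, belong to the third family. Their security analysis argues that particular masked messages cannot be solved for another worker's data. Many lightweight methods have since met label inference attacks, which in turn prompted new defenses (Li et al., 2022; Fu et al., 2022; Liu et al., 2026).

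However, the known lower bounds do not say whether a lightweight defense can ever succeed. Private information retrieval needs linear communication or oblivious transfer (Chor et al., 1998; Di Crescenzo et al., 2000), and related bounds hold for secure computation (Damgård et al., 2019). These results concern exact computation on worst-case inputs. A learning protocol only has to be statistically accurate, and it gives the worker a model that depends on the labels. Haitner et al. (2022) derive key agreement from accurate inner products that are differentially private for both parties. Auddy et al. (2026) find minimax rates for vertical regression when every party's messages are differentially private. Trusted or non-colluding helpers evade both results. Hadar et al. (2019) and Xiang and Kim (2013) study the communication needed to estimate or test a correlation, without privacy.

In this paper, we settle the question for every protocol. Our main contributions are as follows.

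1. We give an attack on every accurate protocol with limited upload, and its error is the best possible (Theorem 1). As far as we know, it is the first label inference attack that assumes nothing about the form of the messages.
2. We show that a polynomial-time attack reaches the same error unless key agreement exists (Theorem 2). Hence security at low communication implies public-key cryptography (Corollary 1).
3. For Gaussian least squares, we determine the exact frontier between accuracy, leakage and upload, and give an algorithm that attains it (Theorem 3).

Our proofs use several earlier ideas. Splitting the samples at random so that each party can evaluate part of an inner product is due to Haitner et al. (2022). Deriving key agreement from nearly optimal efficient predictors is due to Haitner et al. (2020). Revealing a few variables to reduce correlations is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). Recovering entries from noisy subset sums goes back to Dinur and Nissim (2003). The main new step, Lemmas 3 and 4, shows that a small upload prevents the worker's errors on different samples from cancelling.

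**Notations.** Logarithms are binary. Matrix norms are Frobenius norms.

- $n,q,d$: the numbers of samples, workers, and parameters of the worker under study.
- $x_i,b_i$: that worker's features for sample $i$, and the rest of the record.
- $X,B$: the lists of all $x_i$ and of all $b_i$.
- $g_i,G$: a per-sample gradient, and the sum $\sum_i g_i$.
- $\Pi,C$: all messages to and from the worker, and its upload in bits.

## 2. Federated Learning with Limited Upload for Vertically Partitioned Data

This section states the problem, recalls key agreement, describes the systems we allow, and presents two algorithms.

### 2.1 Problem Statement

We single out one of the $q$ workers and call it *the worker*. It holds i.i.d. features $x_1,\dots,x_n$ and trains a parameter $\theta\in\mathbb R^d$. The record $b_i$ contains the label and the other workers' features. The data follow a split model
$$z_i=h_\theta(x_i)\in\mathbb R^\nu,\qquad b_i\sim p(\cdot\mid z_i),$$
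independently over $i$, where $\nu$ is fixed. Let $\phi_i\in\mathbb R^{d\times\nu}$ be the transposed Jacobian of $h_\theta(x_i)$ in $\theta$, and put
$$s(b,z)=\nabla_z\ln p(b\mid z),\qquad s_i=s(b_i,z_i),\qquad g_i=\phi_is_i .$$
The residual $s_i$ is what unprotected training sends back to the worker.

The main examples have $h_\theta(x)=\theta^Tx$, so that $\phi_i=x_i$. Let $u_i$ be the total score of the other workers, independent of $x_i$. Least squares with unit Gaussian noise has $s_i=y_i-z_i-u_i$. Logistic regression with $y_i\in\{0,1\}$ has $s_i=y_i-1/(1+e^{-z_i-u_i})$, and the sign of $s_i$ gives the label.

We draw $\theta\sim N(\theta_0,\frac{r^2}{d}I)$ independently of $X$. Limits are taken as $d\to\infty$, with $n$, the model and the protocol depending on $d$. Let $J=\lim\mathbb E\|g_i\|^2/d$.

**Definition 1 (Efficiency).** A protocol in which the worker outputs $\widehat\theta$ has efficiency $\eta\in(0,1]$ if
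$$\mathbb E\|\widehat\theta-\theta\|^2\le(1+o(1))\frac{d}{\eta nJ}.$$
It is *lossless* if it has efficiency $1$.

When the Fisher information is isotropic, $d/(nJ)$ is the Cramér–Rao risk for pooled data. Efficiency $\eta$ then means doing as well as with $\eta n$ pooled samples.

**Definition 2 ($\delta$-attack).** A target $i$ is chosen uniformly, and each record $b_j$ with $j\ne i$ is disclosed independently with probability $\delta$. A $\delta$-attack receives the worker's view, $\theta$, $i$ and the disclosed records, and outputs $\widehat g$. Its error is $\mathbb E\|\widehat g-g_i\|^2/\mathbb E\|g_i\|^2$.

As in differential privacy, the attacker may know the population. This knowledge alone is useless here, because $g_i$ has mean zero given $\theta$, $X$ and all other records. For a worker without labels, any error below $1$ is therefore leakage caused by the protocol.

> **Goal:** Decide whether a protocol with constant efficiency and small upload can keep the error of every attack close to 1, and which cryptographic tools this takes.

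### 2.2 Brief Review of Key Agreement

We write PPT for uniform probabilistic polynomial time, and use $d$ as the security parameter. Consider a PPT protocol in which two parties with independent coins exchange public messages and each output a bit. It is an $(\epsilon_1,\epsilon_2)$-key agreement on an infinite set $\mathcal I\subseteq\mathbb N$ if two conditions hold:

- The bits agree with probability at least $\frac12+\epsilon_1$ for all large $d\in\mathcal I$.
- Every PPT eavesdropper guesses the first party's bit from the transcript with probability at most $\frac12+\epsilon_2$ for all large $d\in\mathcal I$.

*Infinitely-often key agreement* exists if this can be achieved on some infinite set with $\frac12-\epsilon_1$ and $\epsilon_2$ negligible.

**Fact 1** (Holenstein, 2006; see Haitner et al., 2020, Sections 1 and 2.2.1). An $(\epsilon_1,\epsilon_2)$-key agreement on an infinite set, with positive constants satisfying $\epsilon_2<\epsilon_1^2/10$, implies infinitely-often key agreement.

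### 2.3 System Structure

We merge all participants other than the worker into one *environment*. It holds $B$ and contains the other workers, the coordinator, the scheduler, and any dealers or trusted servers. The worker and the environment have independent coins, and neither knows $\theta$. Everyone follows the protocol.

The environment's messages are unrestricted. Shared keys, masks, and any labels that the worker holds from the start are treated as its first message. The worker answers each activation with a word from a prefix-free code determined by the transcript so far. Its answers total at most $C$ bits, including those sent during setup. Its *view* consists of $X$, its coins and $\Pi$.

This covers every network topology and every asynchronous schedule. If the worker's timing depends on its data, that timing counts as upload. Once $B$ and the environment's coins are fixed, $\Pi$ takes at most $2^C$ values. We also use the standard rectangle property.

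**Fact 2.** If two parties start with independent inputs and coins, their views are conditionally independent given the transcript.

### 2.4 Algorithms

#### 2.4.1 Gradient Reconstruction

The attack divides the samples into $m$ groups, with $m\ge4$ even. For a group assignment $\pi$ and a vector $\omega\in\{\pm1\}^d$, define
$$S_a=\frac1{\sqrt{nd}}\sum_{j:\,\pi(j)=a}\langle\omega,g_j\rangle,\qquad D=S_{m-1}-S_m. \tag{1}$$
The attack uses integers $0\le k<k_0\le m/2$, a constant $L$, and a predictor $f$ of $D$. The predictor sees $\theta$, the worker's view, $\omega$, $\pi$, and the records in groups $1,\dots,k$. The proofs specify these choices.

**Algorithm 1** ($\delta$-attack on target $i$, with $\delta=k_0/m$).

1. Put each disclosed sample in a uniform group among $1,\dots,k_0$. Put each undisclosed sample $j\ne i$ in a uniform group among $k_0+1,\dots,m$.
2. Let $\mathcal K$ consist of $i$ and the samples in the last two groups. A sign vector $\varepsilon\in\{\pm1\}^{\mathcal K}$ reassigns $j\in\mathcal K$ to group $m-1$ if $\varepsilon_j=1$, and to group $m$ otherwise.
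3. Compute $F_i=\sqrt{nd}\;\mathbb E_{\varepsilon,\omega}[\varepsilon_i\,\omega\,f]$ for uniform $\varepsilon$ and $\omega$, either exactly or from $n^2d$ independent trials.
4. Output the projection of $F_i$ onto the ball of radius $L\sqrt d$.

#### 2.4.2 Training with Leakage and Upload Budgets

The second algorithm solves least squares. Worker $\ell$ holds $x_{i\ell}\in\mathbb R^{d_\ell}$, the coordinator holds the labels, and
$$y_i=\sum_{\ell=1}^q w_\ell^Tx_{i\ell}+\xi_i,\qquad x_{i\ell}\sim N(0,I),\quad w_\ell\sim N(0,I/d_\ell),\quad \xi_i\sim N(0,1), \tag{2}$$
with all these Gaussian variables independent. Worker $\ell$ has budgets $\lambda_\ell,c_\ell\ge0$ with $\lambda_\ell+c_\ell>0$.

For each sample and worker, the coordinator supplies a fresh codebook of $2^{\lfloor c_\ell d_\ell\rfloor}$ independent uniform unit vectors. Let $\kappa_\ell$ be the expected largest inner product of a codeword with $x_{i\ell}$. Let $\widehat x_{i\ell}$ be $\kappa_\ell$ times the maximizing codeword. Put
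$$\alpha_\ell=1-2^{-2\lambda_\ell},\qquad \beta_\ell=\kappa_\ell^2/d_\ell,\qquad n_0=\Big\lceil\big(n\textstyle\sum_\ell d_\ell\big)^{1/2}\Big\rceil .$$
Each $\zeta$ below is fresh standard Gaussian noise.

**Algorithm 2.**

1. For $i\le n_0$, worker $\ell$ receives $y_i+\zeta_{i\ell}$. It sets $w_\ell^0=n_0^{-1}\sum_{i\le n_0}x_{i\ell}(y_i+\zeta_{i\ell})$.
2. For $i>n_0$, it uploads the index of $\widehat x_{i\ell}$ and the point of $n^{-1}\mathbb Z\cap[-n^2,n^2]$ nearest to $x_{i\ell}^Tw^0_\ell$.
3. For $i>n_0$, the coordinator subtracts the uploaded scores from $y_i$ to obtain $e_i$, and sends worker $\ell$ the number $\widehat e_{i\ell}=\alpha_\ell e_i+\sqrt{\alpha_\ell(1-\alpha_\ell)}\,\zeta_{i\ell}$. It also sends $v_\ell=\sum_{i>n_0}\widehat x_{i\ell}e_i+\zeta_\ell$.
4. Worker $\ell$ outputs
$$\widehat w_\ell=w_\ell^0+\frac{v_\ell+\sum_{i>n_0}(x_{i\ell}-\widehat x_{i\ell})\widehat e_{i\ell}}{(\alpha_\ell+\beta_\ell-\alpha_\ell\beta_\ell)(n-n_0)}.$$

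The coordinator handles the uploaded part of each feature vector with exact residuals. The worker handles the remaining part with noisy residuals.

## 3. Theoretical Analyses

We first analyze security and then communication. The proofs are in the Appendix.

### 3.1 Security Analyses

#### 3.1.1 Preliminaries

**Assumption 1 (Regular model).** There is a constant $M\ge 1$ such that the following hold.

- The map $\theta\mapsto h_\theta(x)$ is continuously differentiable, $p(b\mid z)>0$, and $s(b,z)$ is $M$-Lipschitz in $z$.
- For every $z$ and $b\sim p(\cdot\mid z)$, we have $\mathbb E\,s(b,z)=0$ and $\mathbb E\|s(b,z)\|^8\le M$.
- We have $\mathbb E\|z_i\|^2\le M$ and $\mathbb E\|\phi_i\|^4\le Md^2$, and the limit $J$ exists and is positive.
- We have $d=o(n)$ and $d=o(nr^2)$.

The next quantity measures how much of $\phi_i$ can be conveyed by $R$ bits:
$$\rho(R)=\frac1d\,\sup\Big\{\mathbb E\big\|\mathbb E[\phi_i\mid\theta,U]\big\|^2:\ I(x_i;U\mid\theta)\le R\Big\}.$$

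**Assumption 2 (Limited upload).** $\rho_*:=\rho(C/n+2\nu\log n)\to0$.

Consider a linear predictor whose features satisfy $\mathbb Ee^{\langle v,x_i\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, with $\sigma$ constant. Gaussian and random sign features are examples. By the Donsker–Varadhan inequality, a law at relative entropy $E$ nats from that of $x_i$ has a mean of squared norm at most $2\sigma^2E$. Hence $\rho(R)\le2\sigma^2R/d$, and Assumption 2 holds whenever
$$C=o(nd)\qquad\text{and}\qquad\log n=o(d).$$

**Assumption 3 (Polynomial time).** The protocol is PPT, and $n$ is polynomially bounded and computable in polynomial time. In polynomial time one can sample $\theta$, $x_i$ and $p(\cdot\mid z)$, and evaluate $h$, $\phi$ and $s$. Real numbers are kept to a fixed polynomial precision with exponentially small errors, which we suppress.

#### 3.1.2 Difficulties

**Accuracy is only statistical.** The protocol need not compute any gradient. We use the identity behind the van Trees inequality to show that an efficient estimator must still predict a fraction $\eta$ of the full gradient $G$.

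**Knowing a sum does not mean knowing its terms.** A trusted server that receives $X$ can return a model and reveal almost nothing about any single $g_i$. The worker's errors on different samples then cancel. We must show that such cancellation needs a large upload.

Disclosed records enter for a related reason. The environment could multiply each long block of residuals by a secret sign and ask for one gradient per block. These messages conceal each residual's sign, but one disclosed record exposes its whole block.

**Conditional expectations may be hard to compute.** We write the core argument using only orthogonal projections of $m$ group sums, where $m$ can be constant. It then applies to a Hilbert space of efficient predictors. In that space, the absence of key agreement takes the place of Fact 2.

#### 3.1.3 Attack on Every Protocol

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the protocol have efficiency $\eta$. For every $\gamma>0$ there is a constant $K$ such that, for all large $d$, some $\delta$-attack with $\delta=K\sqrt{\rho_*}$ has error at most $1-\eta+\gamma$. If $s$ is uniformly bounded, then $\delta=K\rho_*$ suffices.*

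**Remark 1.** For logistic regression with sub-Gaussian features, the attack needs only $O((C+n\log n)/d)$ disclosed records in expectation. Guess $y_i=1$ exactly when $\langle\widehat g,x_i\rangle>0$. A wrong guess forces $\|\widehat g-g_i\|\ge\|g_i\|$. For a lossless protocol and every $\tau>0$, Markov's inequality gives
$$\Pr[\text{wrong label}]\le\Pr\big[\|g_i\|^2\le\tau d\big]+\gamma J/\tau+o(1).$$
This can be made arbitrarily small if $\|x_i\|^2/d\to1$ in probability and $u_i$ is bounded in probability. Almost every label is then recovered. In least squares, a worker that already has the labels recovers the other workers' total scores $u_i$ instead.

#### 3.1.4 Polynomial-Time Attack

**Theorem 2.** *Let Assumptions 1–3 hold, and let the protocol have efficiency $\eta$. If infinitely-often key agreement does not exist, then for every $\gamma>0$ and every rational $\delta\in(0,1)$, some PPT $\delta$-attack has error at most $1-\eta+\gamma$ for infinitely many $d$.*

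Both theorems rule out the usual semi-honest notion of security. Let $o_i$ be the part of $b_i$ that the worker holds at the start, and put
$$\eta_0=\limsup\frac{\mathbb E\|\mathbb E[g_i\mid\theta,x_i,o_i]\|^2}{\mathbb E\|g_i\|^2}.$$
This is the fraction the worker can explain alone. It is zero for a worker that holds only $X$.

**Definition 3 (Security against the worker).** A protocol is secure if there are a simulator $\mathrm{Sim}$ and a string $O$ of $o(n)$ bits, such as the trained model, for which
$$(\theta,X,B,\text{view})\qquad\text{and}\qquad\big(\theta,X,B,\mathrm{Sim}(X,(o_i)_i,O)\big)$$
can be distinguished only with advantage $o(1)$. The string $O$ may depend on all the data. Security is *statistical* if this holds for all tests, and *computational* if it holds for PPT tests.

**Corollary 1.** *Under Assumptions 1 and 2, no protocol with efficiency $\eta>\eta_0$ is statistically secure. If such a protocol satisfies Assumption 3 and is computationally secure, then infinitely-often key agreement exists.*

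**Remark 2.** In the algorithms of Gu et al. (2020), a worker uploads a constant number of scalars per iteration. Assumption 2 therefore covers any run of $o(nd/\log n)$ iterations with $O(\log n)$-bit scalars on the linear models above. By Corollary 1, no change to the masks, trees or schedule makes such a run statistically secure at efficiency above $\eta_0$. Achieving computational security from hash functions or pseudorandom generators would construct key agreement from them.

**Remark 3.** The cryptographic alternative is needed. With fully homomorphic encryption (Gentry, 2009), the environment can send its encrypted records, and the worker can train under encryption and upload only the encrypted model for decryption.

### 3.2 Complexity Analysis

We now allow uploads proportional to the size of the data. Consider model (2) with $q$ fixed, $\log n=o(d_\ell)$ and $d_\ell\log n=o(n)$ for all $\ell$. Write $X_\ell$ for the feature matrix of worker $\ell$. Its *label leakage* is
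$$\Lambda_\ell=I(y;\text{view}_\ell\mid X_1,\dots,X_q,w).$$

**Theorem 3.** *Fix budgets $\lambda_\ell,c_\ell\ge0$ with $\lambda_\ell+c_\ell>0$. Among all protocols with $\Lambda_\ell\le(\lambda_\ell+o(1))n$ and upload $C_\ell\le(c_\ell+o(1))nd_\ell$, the largest efficiency of worker $\ell$ is exactly*
$$1-2^{-2(\lambda_\ell+c_\ell)}.$$
*Algorithm 2 attains this value for all workers at once. Its leakage bound also holds for the labels and the other workers' features together.*

**Remark 4.** One bit of label leakage is worth exactly $d_\ell$ uploaded bits. Further interaction and trusted helpers do not improve this rate. Algorithm 2 limits what the workers learn, but it trusts the coordinator with the quantized features.

**Remark 5.** The constant $1-\eta$ in Theorems 1 and 2 is optimal. With $q=1$ and $c=0$, Algorithm 2 has $\widehat x_i=0$, uploads $O(n\log n)$ bits, and has efficiency $\alpha$. For $i>n_0$, the view depends on $\xi_i$ only through $\alpha\xi_i+\sqrt{\alpha(1-\alpha)}\,\zeta_i$. Every attack therefore has error at least $1-\alpha-o(1)$.

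## 4. Conclusion

We proved that an accurate protocol for vertically partitioned data must upload a constant share of a worker's features, reveal per-sample gradients to that worker, or imply key agreement. For Gaussian least squares we found the exact rate of exchange between the first two options.

The results have limits. The other records may depend on the worker's features only through $z_i$. The efficient predictor in Theorem 2 is shown to exist rather than constructed, and both alternatives of that theorem hold for infinitely many sizes rather than all. It remains open whether key agreement can be strengthened to oblivious transfer.

## Appendix

### Appendix A: Proof of Theorem 1

We first prove five lemmas, which also serve for Theorem 2. We will use the following bounds. If $[\cdot]_R$ denotes projection onto the ball of radius $R$, then
$$\|Y-[Y']_R\|\le\|Y-Y'\|+\|Y-[Y]_R\|,\qquad \mathbb E\|Y-[Y]_R\|^2\le\mathbb E\|Y\|^4/R^2. \tag{3}$$

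**Lemma 1.** *Under Assumption 1, a protocol with efficiency $\eta$ satisfies, for every constant $a>0$,*
$$\mathbb E\|G-an(\widehat\theta-\theta)\|^2\le nd\Big(J-2a+\frac{a^2}{\eta J}+o(1)\Big).$$
*For $a=\eta J$, the right side is $nd\,(J(1-\eta)+o(1))$.*

*Proof.* We integrate by parts as in Gill and Levit (1995). Let $e=\widehat\theta-\theta$, and let $\mathcal L(\theta)$ be the prior density times $\prod_ip(b_i\mid h_\theta(x_i))$. Then $\nabla\ln\mathcal L=G-\frac d{r^2}(\theta-\theta_0)$.

For fixed data and coins, $\widehat\theta$ does not depend on $\theta$. By Cauchy–Schwarz and Fubini, both $e_j\mathcal L$ and its derivative in $\theta_j$ are integrable along almost every line in direction $j$. The derivative therefore integrates to zero. Summing over $j$ gives
$$\mathbb E\langle e,G\rangle=d+\frac d{r^2}\mathbb E\langle e,\theta-\theta_0\rangle\ge d\Big(1-\frac{(\mathbb E\|e\|^2)^{1/2}}r\Big)=d(1-o(1)).$$
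Given $\theta$, the $g_i$ are independent and centered, so $\mathbb E\|G\|^2=nd(J+o(1))$. Expanding the square proves the claim. ∎

Let $\bar z_i\in n^{-1}\mathbb Z^\nu$ be the coordinatewise rounding of $z_i$. In the *rounded experiment*, we draw $b_i$ from $p(\cdot\mid\bar z_i)$ and set $s_i=s(b_i,\bar z_i)$ and $g_i=\phi_is_i$. The protocol is unchanged.

**Lemma 2.**

*(a) For every $\gamma'>0$ there are rational constants $a,L_0$ such that $t=[an(\widehat\theta-\theta)]_{L_0\sqrt{nd}}$ satisfies, in the rounded experiment and for large $d$,*
$$\mathbb E\|G-t\|^2\le nd\,(J(1-\eta)+\gamma').$$

*(b) If an attack always has $\|\widehat g\|\le L\sqrt d$ for a constant $L$, then its values of $\mathbb E\|\widehat g-g_i\|^2/d$ in the two experiments differ by $o(1)$.*

*Proof.* Since $s$ is centered and Lipschitz, Taylor's formula bounds the relative entropy of $p(\cdot\mid z_i)$ from $p(\cdot\mid\bar z_i)$ by $M\nu/(2n^2)$ nats. By Pinsker's inequality, we can couple the experiments so that the data and the execution coincide with probability $1-o(1)$.

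On that event the two versions of $g_i$ differ by $O(\|\phi_i\|/n)$, so the two versions of $G$ differ by $O(\sqrt d)$ in $L^2$. In both experiments,
$$\mathbb E\|g_i\|^4=O(d^2),\qquad\mathbb E\|G\|^4\le3n^2\,\mathbb E\|g_i\|^4. \tag{4}$$
By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to both $\mathbb E\|\widehat g-g_i\|^2/d$ and $\mathbb E\|G-t\|^2/(nd)$. This proves (b) and reduces (a) to the original experiment. There, (a) follows from Lemma 1, (3) and (4), with $a$ close to $\eta J$ and $L_0$ large. ∎

In the rest of Appendices A and B we work in the rounded experiment. We realize it by a two-party protocol, one for each $0\le k\le k_0$:

1. Alice samples $\theta$ and $X$, and sends $\theta$ and all $\bar z_i$. Bob samples $B$.
2. They run the training protocol, with Alice as the worker and Bob as the environment.
3. Alice sends a uniform $\omega\in\{\pm1\}^d$ and independent uniform groups $\pi(i)\in\{1,\dots,m\}$.
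4. Alice sends the $x_i$ with $\pi(i)>m/2$. Bob sends the $b_i$ with $\pi(i)\le k$.

Let $\mathcal T_k$ be the transcript, $\mathcal A_k$ Alice's view and $\mathcal B$ Bob's view. The information in $\mathcal B$ does not depend on $k$. The information in $\mathcal A_k$ is exactly the input of the predictor in Algorithm 1. With $S_a$ as in (1), put
$$Q=\sum_{a>m/2}S_a,\qquad t_\omega=\frac{\langle\omega,t\rangle}{\sqrt{nd}}.$$
Bob can compute $Q$, and Alice can compute $t_\omega,S_1,\dots,S_k$. Lemma 2(a) gives
$$\mathbb E\Big(\sum_aS_a-t_\omega\Big)^2\le J(1-\eta)+\gamma'. \tag{5}$$
Let $\rho'=\rho_*$ if $s$ is uniformly bounded, and $\rho'=\sqrt{\rho_*}$ otherwise.

**Lemma 3.** *There is a constant $K_1$, independent of $m$, such that for all large $d$ and all $a\le m/2$,*
$$\mathbb E\big(\mathbb E[S_a\mid\mathcal B]\big)^2\le K_1\Big(\frac1{m^2}+\frac{\rho'}m\Big).$$

*Proof.* Let $H=\{i:\pi(i)\le m/2\}$, and let $\mu_i=\mathbb E[\phi_i\mid\mathcal B]$ for $i\in H$. These matrices do not depend on $\omega$, and they depend on $\pi$ only through $H$.

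Condition on $\theta$ and $H$. The view $\mathcal B$ has three parts. The first is $(\bar z_i)_{i\in H}$. Each of these has entropy at most $2\nu\log n$, because $n\bar z_i$ is an integer vector with second moment $O(n^2)$. The second part is everything else except $\Pi$. Given the first part, it is independent of $(x_i)_{i\in H}$. The third part is $\Pi$, which takes at most $2^C$ values given the other two. Since the $x_i$ are independent, for each value of $H$ we obtain
$$\sum_{i\in H}I(x_i;\mathcal B\mid\theta)\le I\big((x_i)_{i\in H};\mathcal B\mid\theta\big)\le C+2\nu n\log n.$$

Now take $i$ uniform in $\{1,\dots,n\}$. Let $U=(i,H,\mathcal B)$ if $i\in H$, and $U=(i,H)$ otherwise. Then $I(x_i;U\mid\theta)\le C/n+2\nu\log n$. Setting $\mu_i=0$ outside $H$, the definition of $\rho_*$ gives $\mathbb E\|\mu_i\|^2\le\rho_*d$. By Hölder's and Jensen's inequalities,
$$\mathbb E\|\mu_is_i\|^2\le(\mathbb E\|\mu_i\|^2)^{1/2}(\mathbb E\|\phi_i\|^4)^{1/4}(\mathbb E\|s_i\|^8)^{1/4}=O(\sqrt{\rho_*}\,d).$$
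If $s$ is bounded, the left side is $O(\rho_*d)$ directly. In both cases it is $O(\rho'd)$.

Bob knows every $s_i$, so $\mathbb E[g_i\mid\mathcal B]=\mu_is_i$ for $i\in H$. Given $H$ and the data, each $i\in H$ joins group $a$ independently with probability $2/m$. Averaging over this choice and over $\omega$ yields
$$nd\;\mathbb E\big(\mathbb E[S_a\mid\mathcal B]\big)^2\le\frac4{m^2}\,\mathbb E\Big\|\sum_{i\in H}\mu_is_i\Big\|^2+\frac2m\,\mathbb E\sum_{i\in H}\|\mu_is_i\|^2 .$$
By Jensen's inequality, the first expectation is at most $\mathbb E\|\sum_{i\in H}g_i\|^2=O(nd)$. The second is $O(\rho'nd)$. ∎

The next lemma is the core of the argument. It holds in any real Hilbert space.

**Lemma 4.** *Let $S_1,\dots,S_m,t_\omega$ be vectors in a Hilbert space, with $Q$ and $D$ defined from them as above. Let $\mathsf A_0\subseteq\dots\subseteq\mathsf A_{k_0}$ and $\mathsf B$ be closed subspaces, with orthogonal projections $P_k$ and $P_{\mathsf B}$. Suppose that for all $k\le k_0$:*

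1. *$t_\omega,S_1,\dots,S_k\in\mathsf A_k$.*
2. *The Gram matrix of the vectors $S_a-P_kS_a$, $a>k$, is invariant under permutations of the indices.*
3. *$P_kQ\in\mathsf B$.*
4. *$\|Q\|\le K_2$, and $\|P_{\mathsf B}S_a\|\le K_2/m$ for all $a\le k_0$.*

*Then some $k<k_0$ satisfies*
$$\frac m2\|D-P_kD\|^2\le\frac m{m-k_0}\Big(\Big\|\sum_aS_a-t_\omega\Big\|^2+\frac{2K_2^2}{\sqrt{k_0}}\Big).$$

*Proof.* The increments $P_{k+1}Q-P_kQ$ are orthogonal, so one of them, with $k<k_0$, has norm at most $K_2/\sqrt{k_0}$. Fix this $k$ and put $R_a=S_a-P_kS_a$. By condition 2, there are numbers $v,c$ with $\|R_a\|^2=v$ and $\langle R_a,R_{a'}\rangle=c$ for all distinct $a,a'>k$.

Since $k+1\le m/2$, conditions 1 and 3 give
$$\frac m2\,c=\langle S_{k+1},Q-P_kQ\rangle=\langle S_{k+1},P_{k+1}Q-P_kQ\rangle=\langle P_{\mathsf B}S_{k+1},P_{k+1}Q-P_kQ\rangle .$$
Condition 4 now yields $m^2|c|\le2K_2^2/\sqrt{k_0}$.

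By condition 1, $\sum_{a>k}R_a$ is the component of $\sum_aS_a-t_\omega$ orthogonal to $\mathsf A_k$. Therefore
$$(m-k)(v-c)+(m-k)^2c=\Big\|\sum_{a>k}R_a\Big\|^2\le\Big\|\sum_aS_a-t_\omega\Big\|^2.$$
Finally, $\|D-P_kD\|^2=\|R_{m-1}-R_m\|^2=2(v-c)$. ∎

**Lemma 5.** *For every square-integrable function $f$ of $\mathcal A_k$, the exact vector $F_i$ in Algorithm 1 satisfies*
$$\mathbb E\|F_i-g_i\|^2\le\frac{md}2\,\mathbb E(D-f)^2.$$

*Proof.* Let $\mathcal K$ be the union of the last two groups, and let $\varepsilon$ encode their split. Fix everything except $\varepsilon$ and $\omega$. Then $D=(nd)^{-1/2}\sum_{j\in\mathcal K}\varepsilon_j\langle\omega,g_j\rangle$, and the functions $\varepsilon_j\omega_l$ are orthonormal. Bessel's inequality gives
$$\sum_{j\in\mathcal K}\|F_j-g_j\|^2\le nd\;\mathbb E_{\varepsilon,\omega}(D-f)^2.$$
Each $j$ lies in $\mathcal K$ with probability $2/m$. Given this event, the other samples have independent uniform groups, as in Algorithm 1 with target $j$. The expectation of the left side is thus $2n/m$ times $\mathbb E\|F_i-g_i\|^2$ for a uniform target $i$. ∎

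*Proof of Theorem 1.* Fix constants $\gamma'$ and $k_0$, and take $m=2\lceil1/\rho'\rceil$, which tends to infinity. Apply Lemma 4 in $L^2$, where $\mathsf A_k$ and $\mathsf B$ consist of the functions of $\mathcal A_k$ and of $\mathcal B$.

Condition 1 was noted before (5). Condition 2 holds because renaming the groups above $k$ preserves the law of the experiment and the space $\mathsf A_k$. Fact 2 gives $\mathbb E[Q\mid\mathcal A_k]=\mathbb E[Q\mid\mathcal T_k]$, which is a function of $\mathcal B$, so condition 3 holds. Condition 4 follows from Lemma 3 and $m\rho'\le4$, with $K_2$ independent of $k_0$.

Take $f=\mathbb E[D\mid\mathcal A_k]$. Lemmas 4 and 5 and (5) give
$$\frac1d\,\mathbb E\|F_i-g_i\|^2\le\frac m{m-k_0}\Big(J(1-\eta)+\gamma'+\frac{2K_2^2}{\sqrt{k_0}}\Big). \tag{6}$$
By (3) and (4), the final projection adds $O(1/L)$ to this bound. Lemma 2(b) transfers it to the original experiment. Choose $\gamma'$ small and $k_0,L$ large, and divide by $\mathbb E\|g_i\|^2/d\to J$. The attack uses a disclosure rate of $k_0/m\le k_0\rho'$, and it discards any surplus records at random. ∎

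### Appendix B: Proofs of Theorem 2 and Corollary 1

Fix constants $\gamma'$, $k_0$ and $m$. We build a Hilbert space of efficient predictors.

Let $\mathcal W$ collect all variables of the two-party experiment. For a view $\mathcal V$, consider PPT algorithms that read $\mathcal V$ and output a rational number bounded by a constant. Averaging such an algorithm over its own coins gives a sequence $f=(f_d)$ of functions of $\mathcal V$. Let $\mathcal F(\mathcal V)$ be the set of these sequences. It is a countable vector space over $\mathbb Q$.

By a diagonal argument, there is an infinite set $\mathcal I$ along which
$$\langle f,f'\rangle=\lim_{d\in\mathcal I}\mathbb E[f_df'_d]$$
exists for all $f,f'\in\mathcal F(\mathcal W)$. Let $\mathcal H$ be the completion of the real span of $\mathcal F(\mathcal W)$, modulo null vectors. Let $\mathsf A_k$, $\mathsf B$ and $\mathsf T_k$ be the closures of $\mathcal F(\mathcal A_k)$, $\mathcal F(\mathcal B)$ and $\mathcal F(\mathcal T_k)$. The spaces $\mathsf A_k$ increase with $k$, and $\mathsf T_k\subseteq\mathsf A_k\cap\mathsf B$.

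The variables $S_a$ and $t_\omega$ are efficiently computable. They have bounded fourth moments, by (4) applied to each group and the inequality $\mathbb E_\omega\langle\omega,v\rangle^4\le3\|v\|^4$. Their truncations therefore converge in $\mathcal H$ to vectors, which we denote by the same symbols. Inner products involving these vectors are again limits of expectations along $\mathcal I$.

**Lemma 6.** *Suppose that infinitely-often key agreement does not exist, and let $P$ be the projection onto $\mathsf T_k$. Then $\langle U-PU,V-PV\rangle=0$ for all $U\in\mathsf A_k$ and $V\in\mathsf B$.*

*Proof.* Suppose not. By density and scaling, we may assume that $U$ and $V$ come from algorithms with outputs in $[-1,1]$, and that the inner product equals some $c>0$. Fix $0<\epsilon<(c/16)^2/10$. Choose $f,f'\in\mathcal F(\mathcal T_k)$ within distance $\epsilon$ of $PU$ and $PV$.

We may assume that their algorithms also have outputs in $[-1,1]$. To arrange this, average $d$ runs and truncate the result to that interval. This does not increase $\|U-f\|$, so by Pythagoras it does not increase $\|PU-f\|$. The same applies to $f'$.

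After the two-party protocol, Alice uses fresh private coins to output a sign with conditional mean $(U-f)/2$. Bob likewise outputs a sign with conditional mean $(V-f')/2$. Along $\mathcal I$, the probability that they agree tends to
$$\frac12+\frac18\langle U-f,V-f'\rangle\ge\frac12+\frac{c-\epsilon^2}8>\frac12+\frac c{16}.$$
A PPT eavesdropper that outputs a sign defines some $f''\in\mathcal F(\mathcal T_k)$ with $\|f''\|\le1$. Its probability of guessing Alice's sign tends to
$$\frac12+\frac14\langle U-f,f''\rangle=\frac12+\frac14\langle PU-f,f''\rangle\le\frac12+\frac\epsilon4 .$$
This is a $(c/16,\epsilon)$-key agreement on $\mathcal I$. Fact 1 gives a contradiction. ∎

*Proof of Theorem 2.* We check the conditions of Lemma 4 in $\mathcal H$.

Condition 1 holds because Alice computes the listed variables in polynomial time. Renaming the groups above $k$ is an efficient map that preserves the law of $\mathcal W$. It induces a unitary map of $\mathcal H$ that preserves $\mathsf A_k$ and permutes the $S_a$, which gives condition 2.

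Since $Q\in\mathsf B$, Lemma 6 shows that $Q-PQ$ is orthogonal to $\mathsf A_k$. Hence $P_kQ=PQ\in\mathsf T_k\subseteq\mathsf B$, which is condition 3.

For $V\in\mathcal F(\mathcal B)$ and $a\le k_0$, Lemma 3 and $\rho'\to0$ give
$$|\langle S_a,V\rangle|=\lim_{d\in\mathcal I}\big|\mathbb E\big[\mathbb E[S_a\mid\mathcal B]\,V_d\big]\big|\le\frac{\sqrt{K_1}}m\,\|V\|.$$
Together with $\|Q\|^2\le J$, this proves condition 4 with $K_2$ independent of $k_0$ and $m$.

Take $k$ from Lemma 4, and choose $f\in\mathcal F(\mathcal A_k)$ with $\frac m2\|f-P_kD\|^2<\gamma'$. By Lemma 5, inequality (6) holds for all large $d\in\mathcal I$, with an extra $\gamma'$ on the right. Each trial in step 3 of Algorithm 1 runs the algorithm for $f$ with fresh coins and has squared norm $O(nd^2)$. Using $n^2d$ trials adds $O(d/n)=o(d)$ to the mean squared error.

Choose $\gamma'$ small, then $k_0$ large, then $m\ge k_0/\delta$ large, and finally $L$ large. The attack thins the disclosed records to rate $k_0/m$ and runs in polynomial time. We conclude by (3) and Lemma 2(b), as before. ∎

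*Proof of Corollary 1.* Take $\delta=1/2$ and $\gamma<\eta-\eta_0$. Use the attack from Theorem 1 in the statistical case. In the computational case, suppose that infinitely-often key agreement does not exist, and use the attack from Theorem 2. In both cases $\|\widehat g\|\le L\sqrt d$.

Run the attack on the simulated view. Let $N$ be a uniform subset of the samples. Given $\theta$, $X$, all $o_j$, $N$ and the records in $N$, the remaining records are independent. Their conditional mutual informations with $O$ therefore sum to $o(n)$. Given $i\notin N$, the set $N$ has the law of the disclosed set. Thus the target record has conditional mutual information $o(1)$ with $O$, on average.

By Pinsker's inequality, redrawing $b_i$ from its law given $(\theta,x_i,o_i)$ changes its joint law with the attack's input by $o(1)$ in total variation. After this redrawing, the error is at least $1-\eta_0-o(1)$. The statistic $\|\widehat g-g_i\|^2/d$ has bounded second moment, so the same bound holds for the simulated view.

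On the real view, the error is at most $1-\eta+\gamma$ infinitely often. Truncating the statistic at a large constant gives a test with constant advantage. This test is PPT in the computational case, so in both cases it contradicts security. ∎

### Appendix C: Proof of Theorem 3

*No protocol exceeds the stated efficiency.* Fix $\ell$, write $\theta=w_\ell$ and $d=d_\ell$, and drop $\ell$ from the budgets. Here $J=1$ and $G=X_\ell^T\xi$. Let the columns of $W$ form an orthonormal basis of $\theta^\perp$. Put $X'=X_\ell W$ and $Z=(w,X_\ell\theta)$.

Given $Z$, both $X'$ and $\xi$ are standard Gaussian, and $X'$ is independent of $\xi$ and the other workers' features. The worker's input is a function of $X'$, while the environment's input is a function of the latter variables. By Fact 2, the two sides remain independent given $T=(Z,\Pi)$. Define
$$\Sigma_1=\frac1{d-1}\,\mathbb E[X'X'^T\mid T],\qquad \Sigma_2=\operatorname{Cov}(\xi\mid T).$$
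Given $T$ and the worker's view, the best predictor of $W^TG=X'^T\xi$ is $X'^T\mathbb E[\xi\mid T]$. Every function $t$ of $\theta$ and the view therefore satisfies
$$\mathbb E\|G-t\|^2\ge(d-1)\,\mathbb E\operatorname{tr}(\Sigma_1\Sigma_2). \tag{7}$$

Since $\xi$ is independent of all features given $Z$, we have $I(\xi;\Pi\mid Z)\le\Lambda$. Since $X'$ is independent of the environment's input and coins given $Z$, we have $I(X';\Pi\mid Z)\le C$.

Gaussian laws maximize entropy for given second moments. Apply this to $\xi$ and to each column of $X'$, using subadditivity of entropy and concavity of $\log\det$ for the columns. We obtain
$$\mathbb E\log\det\Sigma_2\ge-2\Lambda,\qquad\mathbb E\log\det\Sigma_1\ge-\frac{2C}{d-1}.$$
The arithmetic–geometric mean inequality and Jensen's inequality now give
$$\frac1n\,\mathbb E\operatorname{tr}(\Sigma_1\Sigma_2)\ge\mathbb E(\det\Sigma_1\det\Sigma_2)^{1/n}\ge2^{-2(\Lambda+C/(d-1))/n}\ge2^{-2(\lambda+c)}-o(1).$$
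The proof of Lemma 1 is unchanged when the other blocks of $w$ are random and independent of $\theta$. Comparing that lemma with (7) gives $1-\eta\ge2^{-2(\lambda+c)}$.

*Accuracy of Algorithm 2.* Drop $\ell$ from $\alpha$, $\beta$, $x_{i\ell}$ and $\widehat x_{i\ell}$. Rotation invariance gives
$$\mathbb E\,\widehat x_ix_i^T=\mathbb E\,\widehat x_i\widehat x_i^T=\beta I,$$
and Jensen's inequality gives $\beta\le1$. A spherical cap of cosine $\tau\in(0,1)$ has measure $(1-\tau^2)^{d/2}2^{o(d)}$. If $\tau^2<1-2^{-2c}$, some codeword thus has cosine at least $\tau$ with $x_i$, with probability tending to one. It follows that $\beta\ge1-2^{-2c}-o(1)$, and so
$$\eta':=\alpha+\beta-\alpha\beta\ge1-2^{-2(\lambda+c)}-o(1).$$

Let $\Delta=w-w^0$, and let $\mathbf x_i$ be the full feature vector. Given $w$, the pilot estimate averages $n_0$ independent unbiased terms, so $\mathbb E\|\Delta\|^2=O(\sum_\ell d_\ell/n_0)=o(1)$. For $i>n_0$, write $e_i=\xi_i+\mathbf x_i^T\Delta+\chi_i$, where $\chi_i$ is the rounding error. Each partial score has $L^8$ norm $O(\sqrt n)$. Rounding and truncation at $n^2$ therefore give $\|\chi_i\|_{L^4}=O(1/n)$.

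Put $\psi_i=\widehat x_i+\alpha(x_i-\widehat x_i)$ and
$$\Gamma_i=\psi_i(\xi_i+\mathbf x_i^T\Delta)+\sqrt{\alpha(1-\alpha)}\,(x_i-\widehat x_i)\zeta_{i\ell}.$$
Given $w$ and the pilot phase, the $\Gamma_i$ are independent with mean $\eta'\Delta_\ell$. Their conditional second moment is
$$d\big(\beta+\alpha^2(1-\beta)+\alpha(1-\alpha)(1-\beta)\big)+O(d\|\Delta\|^2)=d\eta'+O(d\|\Delta\|^2).$$
Moreover,
$$\widehat w_\ell-w_\ell=\frac{\sum_{i>n_0}(\Gamma_i-\eta'\Delta_\ell)}{\eta'(n-n_0)}+\frac{\zeta_\ell+\sum_{i>n_0}\psi_i\chi_i}{\eta'(n-n_0)}.$$
The second term has $L^2$ norm $O(\sqrt d/n)$. Hence $\mathbb E\|\widehat w_\ell-w_\ell\|^2\le(1+o(1))\,d/(\eta'n)$.

*Upload and leakage of Algorithm 2.* The worker uploads at most $n(cd+O(\log n))=(c+o(1))nd$ bits.

The codebooks are independent of the data. Every other number the worker receives is a signal plus fresh Gaussian noise, except that $\widehat e_{i\ell}=0$ when $\alpha=0$. If the signal has second moment $P$ and the noise has variance $\sigma^2$, then by the chain rule this number adds at most $\frac12\log(1+P/\sigma^2)$ bits to
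$$I\big(y,(X_{\ell'})_{\ell'\ne\ell};\ \text{view}_\ell\mid X_\ell,w\big).$$
The pilot phase contributes $O(n_0)=o(n)$ bits, and $v_\ell$ contributes $O(d\log n)=o(n)$ bits. Since $\mathbb Ee_i^2=1+o(1)$, each $\widehat e_{i\ell}$ contributes at most
$$\frac12\log\Big(1+\frac{\alpha\,\mathbb Ee_i^2}{1-\alpha}\Big)=\lambda+o(1).$$
The total is at most $(\lambda+o(1))n$. By the chain rule, it also bounds $\Lambda_\ell$. ∎
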